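# On the Asymptotic Efficiency of Two-Step Adaptation Algorithms with Scalar Coefficients

Claude

*Autonomous unpublished manuscript*

It is shown that a two-step (heavy-ball) algorithm attains the optimal asymptotic covariance without averaging. Its coefficients are scalars of both signs and depend neither on the problem nor on the observations. The problem has to satisfy conditions of strong monotonicity, smoothness and finite fourth moments, and the coefficients are randomized unless the number of steps is known. On a family of quadratic problems with condition number $\kappa$, the asymptotic mean square deviation is at least $(\log_2\kappa)/98$ times smaller than that of any one-step algorithm whose scalar step widths are chosen from past observations and full knowledge of the problem.

## 1. INTRODUCTION

We consider the search for the minimum point $w^*\in\mathbb R^d$ of a functional $J(w)=E\,Q(x,w)$ from independent, identically distributed observations $x[1],x[2],\dots$. At step $n$ one vector $s[n]=s(x[n],w[n-1])$ is available. The mean $g(w)=E\,s(x,w)$ is usually $\nabla J(w)$, but it need not be a gradient in what follows. A two-step algorithm has the form

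$$(1.1)\qquad w[n]=w[n-1]+r[n]\,(w[n-1]-w[n-2])-\gamma[n]\,s[n]$$

with real $r[n],\gamma[n]$ and a nonrandom start $w[-1]=w[0]$. For $r[n]=0$ it is a one-step algorithm. The criterion is the mean square of $v[n]=w[n]-w^*$.

Write $\|\cdot\|_p=(E|\cdot|^p)^{1/p}$. We assume that there are $\mu,L>0$, $\alpha\in(0,1]$ and a matrix $H$ such that, for all $w$,

$$(1.2)\qquad g(w)^{\mathrm T}(w-w^*)\ge\mu|w-w^*|^2,$$

$$(1.3)\qquad |g(w)-H(w-w^*)|\le L|w-w^*|^{1+\alpha},$$

$$(1.4)\qquad \|s(x,w)-s(x,w^*)\|_4\le L|w-w^*|,\qquad \|s(x,w^*)\|_4<\infty .$$

Then $|g(w)|\le L|w-w^*|$, $|H|\le L$ and $u^{\mathrm T}Hu\ge\mu|u|^2$ for all $u$. We put

$$\xi[n]=s(x[n],w^*),\qquad S=E\,\xi[n]\xi[n]^{\mathrm T},\qquad \Sigma=H^{-1}SH^{-\mathrm T}.$$

An algorithm with asymptotic covariance $\Sigma/n$ is called efficient. For regular optimization problems no estimator is better in the local asymptotic minimax sense (see Duchi and Ruan [1]). The classical ways to efficiency are a matrix step width close to $H^{-1}/n$ and averaging of the iterates (Polyak and Juditsky [2]). Devraj, Bušić and Meyn [3] added a third way for linear problems, a two-step algorithm in which $r[n]$ is a matrix built from $H$.

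The scalar recursion (1.1) goes back to Polyak [4]. Fritzsch [5] proposed it, with an adaptive $r[n]$ of either sign, as an inexpensive alternative to matrix step widths. His main result, Theorem 4, asserts that in some cases it improves on the one-step algorithm with the locally optimal scalar step width. His comparison concerns a single step, omits a second-order term and uses step widths that depend on $w^*$. It does not determine how much can be gained over many steps.

Much of the later evidence has been negative. For fixed $r$ and small step widths, (1.1) behaves like a rescaled one-step algorithm (Yuan, Ying and Sayed [6]; Lee, Zummo and Wu [7]). For quadratic problems, the one-step schedules of Ge et al. [8] and of Pan, Ye and Zhang [9] reach the optimal variance up to a logarithmic factor. Pan, Liu, Wang and Zhang [10] obtained from (1.1) an accelerated decay of the initial error as well, again with logarithmic losses in the variance. To our knowledge, no efficient algorithm of the form (1.1) with predetermined scalar coefficients has been given for general $H$.

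Our purpose is to construct such an algorithm, with $r[n]\in\{-1,0,1\}$, and to compare it with the best one-step algorithms. The existence statement of [5] is thereby replaced by efficiency for all problems satisfying (1.2) to (1.4), provided that the number of steps is known or the coefficients are randomized. For quadratic problems with additive noise, a variant with unrestricted $r[n]$ removes the logarithmic losses of [10].

The construction uses the matrix inversion of Schulz [11] and its Chebyshev scaling (Pan and Schreiber [12]). The idea that a linear time-varying scheme can probe an unknown gain and apply a polynomial approximation of its inverse occurs in Miller's work on adaptive control [13]. Recursively doubled schedules were used for another purpose by Altschuler and Parrilo [14]. The new point is that the inversion can be carried out within (1.1), which stores only two vectors, and with negligible additional noise.

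## 2. A TWO-STEP ALGORITHM WITH PREDETERMINED COEFFICIENTS

Consider the recursion

$$(2.1)\qquad u[n]=c[n]\,u[n-1]-b[n]\,s[n],\qquad w[n]=w[n-1]+a[n]\,u[n],$$

where $a[n]\ne0$ and $c[n]=0$ at the first step. It is of the form (1.1) with

$$(2.2)\qquad r[n]=c[n]\,a[n]/a[n-1],\qquad \gamma[n]=a[n]\,b[n],$$

and $r[n]=0$ at the first step. For a linear problem it is composed of two *instructions* acting on a pair $(v,u)$, the move and the kick:

$$\mathsf M(t):\ v\leftarrow v+tu,\qquad\qquad \mathsf K(b):\ u\leftarrow u-b(Hv+z).$$

Each kick has its own disturbance $z$.

Many small kicks accumulate an averaged gradient in $u$. It then remains to add a multiple of $H^{-1}u$ to $v$. For a constant $p_0>0$ and numbers $\beta_j\in[1,2]$, define the polynomials

$$(2.3)\qquad p_{j+1}(\lambda)=\beta_j\,p_j(\lambda)\,(2-\lambda p_j(\lambda)).$$

For $t\neq0$ and $A\ge8$, define lists of instructions, executed from left to right, by $U_0(t,A)=\mathsf M(p_0t)$ and

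$$(2.4)\qquad U_{j+1}(t,A)=\Big(U_j(At,A^4),\ \ \mathsf K\Big(\frac{-\beta_j}{tA(A-2\beta_j)}\Big),\ \ U_j((2\beta_j-A)t,A^4)\Big).$$

Thus a long excursion is followed by a weak kick and an almost complete return. We shall see that $U_j(t,A)$ approximately adds $tp_j(H)u$ to $v$.

The following properties are immediate by induction. The list $U_j(t,A)$ consists of $2^j$ moves alternating with $2^j-1$ kicks. Its first move has the sign of $t$, and every kick has the sign of the move after it. The moves are at most $p_0|t|A^{(4^j-1)/3}$ in modulus, and the kicks at most $4/(|t|A^2)$.

Call integers $k\ge3$ and $B$ *admissible* if $k^2/2\le\ln\ln B\le k^2$. For such a pair put

$$(2.5)\qquad p_0=1/k,\quad \beta_j=1,\quad A=2^{k^3},\quad \Lambda=A^{4^k},\quad m=k2^{k+1},\quad \ell=m+2^{k+1}-1 .$$

*Stage* $i$, for $1\le i\le k$, sets $u$ to zero and executes $\ell$ instructions. These are $m$ kicks $\mathsf K(1/m)$, called the *collecting part*, followed by $U_k(1/i,A)$. All kicks satisfy $|b|\le1$ and all moves satisfy $|t|\le\Lambda$.

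Each instruction is carried out by $B$ steps of (2.1) with $a[n]=\pm\Lambda/B$:

- For $\mathsf K(b)$ we take $b[n]=b/B$ and alternating signs, beginning with plus.
- For $\mathsf M(t)$ we take $b[n]=0$ and fixed signs such that $|\sum a[n]-t|\le\Lambda/B$.

We take $c[n]=0$ at the first step of a stage and $c[n]=1$ otherwise.

A *run* consists of $B$ preliminary steps with $r[n]=0$ and $\gamma[n]=(\ln B)^2/B$, followed by the stages $1,\dots,k$. An *idle* step has $r[n]=\gamma[n]=0$. Finally, let $k(N)=\lceil(\ln\ln N)^{1/2}\rceil$ for $N\ge3$.

**Algorithm I** (the number $N$ of steps is known). Make one run with $k=k(N)$ and $B=\lfloor N/(k\ell+1)\rfloor$. The remaining steps are idle.

**Algorithm II** (the number of steps is unknown). With each power of two $T\ge4$ associate $k=k(T)$ and $B=\lfloor T/\ell\rfloor$, and mark $T$ with probability $(\ln k)^{-1/2}$. After a marked step $T$, abandon the current or pending run, idle for a number of steps uniformly distributed on $\{0,\dots,\ell B-1\}$, and start a run with these $k,B$. All steps outside runs are idle. Marks and delays are independent of each other and of the observations.

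The pairs $k,B$ are admissible for all large $N$ and $T$. For the finitely many exceptions, Algorithm I is idle and $T$ is left unmarked. By (2.2), both algorithms have $r[n]\in\{-1,0,1\}$. Neither uses any information about the problem.

We shall establish that

1) the algorithms are stable and efficient under (1.2) to (1.4);

2) on nondegenerate quadratic problems, nonrandom coefficients cannot give efficiency if $|r[n]|$ stays away from one, or if efficiency is required at every step;

3) the advantage over the best one-step algorithm with scalar step widths chosen from the past can be arbitrarily large.

## 3. STABILITY AND EFFICIENCY

We begin with the action of the lists (2.4).

**Lemma 1.** Let $G\ge2$, $|H|\le G$, $|p_i(H)|\le G$ for $i<j$, and $A\ge12G^2$. If all disturbances satisfy $|z|\le Z$, then $U_j(t,A)$ takes $(v,u)$ to a pair $(v',u')$ with

$$(3.1)\qquad |v'-v-tp_j(H)u|+|t|\,|u'-u|\le\frac{12G^2}{A}\,\big(|v|+|t|\,|u|+Z\big).$$

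Proof. For $j=0$ the left-hand side vanishes. We pass from $j$ to $j+1$. The moves are proportional to $t$ and the kicks to $1/t$. Taking $tu$ as the new $u$, we may therefore assume $t=1$. We measure pairs by the norm $|v|+|u|$ and write $X=|v|+|u|+Z$, $p=p_j(H)$, $\beta=\beta_j$. The middle kick of (2.4) has $|b|\le4/A^2$.

Suppose first that the two inner lists leave $u$ unchanged and add to $v$ exactly $Ap$ and $(2\beta-A)p$ times the current $u$. The result is

$$u''=u-b\,(Hv+AHpu+z),$$

$$v''=v+Apu+(2\beta-A)pu''=v+p_{j+1}(H)u-\frac{\beta}{A}\,p\,(Hv+z).$$

For this pair the left-hand side of (3.1) is at most $2G^2X/A+4G^2X/A$.

It remains to compare the true result with $(v'',u'')$. Put $\varepsilon=12G^2/A^4$. By induction, the first inner list makes an error of at most $\varepsilon AX$, and its output has norm at most $2AGX$. The linear part of the kick has norm at most $2$, and the exact version of the second list has norm at most $2AG$. So the first error contributes at most $4\varepsilon A^2GX$.

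After the kick, the norm of the pair plus $Z$ is at most $5AGX$. Since $1\le|2\beta-A|\le A$, the second list makes an error of at most $5\varepsilon A^2GX$. The two contributions add up to at most $108G^3X/A^2\le6G^2X/A$, q.e.d.

This already gives a bound for finitely many steps on quadratic problems. Let $\mathrm{Ch}_n$ denote the Chebyshev polynomial of degree $n$.

**Theorem 1.** Let $s[n]=Hv[n-1]+\xi[n]$, where $H$ is symmetric with spectrum in $[\mu,L]$ and $\kappa=L/\mu>1$. Let the $\xi[n]$ be any uncorrelated vectors with mean zero and covariance at most $S$. Let $n_0=2^j\le N$, $\delta>0$ and

$$\theta=1\big/\mathrm{Ch}_{n_0}\Big(\frac{\kappa+1}{\kappa-1}\Big)\le 2e^{-2n_0/\sqrt\kappa}.$$

There are real $r[n]$ and positive $\gamma[n]$, depending only on $\mu,L,n_0,N,\delta$, such that

$$(3.2)\qquad E|v[N]|^2\le(1+\delta)\Big\{\theta^2|v[0]|^2+(1+\theta)^2\,\frac{\operatorname{tr}(H^{-1}SH^{-1})}{N-n_0+1}\Big\}.$$

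The same bound holds with $v^{\mathrm T}Hv$ in place of $|v|^2$ on both sides and with $\operatorname{tr}(H^{-1}S)$ as the trace.

Proof. Let $\theta_i$ be the value of $\theta$ for degree $2^i$. Take $p_0=2/(L+\mu)$ and $\beta_i=2/(2-\theta_i^2)$. From (2.3) and $\mathrm{Ch}_{2n}=2\,\mathrm{Ch}_n^2-1$ we get

$$1-\lambda p_i(\lambda)=\theta_i\,\mathrm{Ch}_{2^i}\Big(\frac{L+\mu-2\lambda}{L-\mu}\Big).$$

This is at most $\theta_i\le 1$ in modulus on $[\mu,L]$. Hence Lemma 1 applies with $G=\max(2,L,2/\mu)$.

Put $N'=N-n_0+1$. Starting from $u=0$, execute $N'$ kicks $\mathsf K(1/N')$ separated by moves $\mathsf M(\tau)$, $\tau>0$, and then $U_j(1,A)$. These are $N$ kicks, each followed by a nonzero move of the same sign. By (2.2) they form $N$ steps of (1.1) with $\gamma[n]>0$.

In an eigencoordinate with eigenvalue $\lambda$ we have $v[N]=P_0(\lambda)v[0]+\sum_{n=1}^NP_n(\lambda)\xi[n]$. The $P_n$ are polynomials in $\lambda$ and $\tau$. For $\tau=0$ and $A\to\infty$, Lemma 1 gives, uniformly on $[\mu,L]$,

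$$P_0\to1-\lambda p_j,\qquad P_n\to-p_j/N'\quad(1\le n\le N'),\qquad P_n\to0\quad(n>N').$$

Choosing first $A$ large and then $\tau$ small, we obtain on $[\mu,L]$

$$P_0^2\le(1+\delta)\theta^2,\qquad \lambda^2\sum_{n\ge1}P_n^2\le(1+\delta)(1+\theta)^2/N'.$$

Summation of the mean squares over the coordinates, with weights $1$ or $\lambda$, completes the proof.

In the setting of [10] one has $S=\sigma^2H$. For $N\ge2$, the choice $N/4<n_0\le N/2$, $\delta=1$ gives

$$E\,J(w[N])-J(w^*)\le8e^{-N/\sqrt\kappa}\,\big(J(w[0])-J(w^*)\big)+8d\sigma^2/N,$$

which is free of logarithmic factors.

We return to the general problem and the runs of Section 2. The mean of the $\xi[n]$ over a set $\mathcal I$ of steps is denoted by $\bar\xi_{\mathcal I}$, and the mean over $\{1,\dots,n\}$ by $\bar\xi_n$.

**Lemma 2.** Under (1.2) to (1.4) there are $k_0$ and $\eta_k\to0$, depending only on the problem, with the following property. Let a run with admissible $k\ge k_0$, $B$ start at a point which is determined by earlier observations and satisfies $\|v\|_4\le D$, where $D\ge1$. Then $\|v[n]\|_4\le D$ throughout the run.

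Moreover, let $i\ge1$, and let $n$ be the last step of stage $i$ or a step in the collecting part of stage $i+1$. Let $\mathcal I$ be the set of the $imB$ steps in the collecting parts of stages $1,\dots,i$. Then

$$(3.3)\qquad \|v[n]+H^{-1}\bar\xi_{\mathcal I}\|_2\le D^2\eta_k\,|\mathcal I|^{-1/2}.$$

Proof. Constants $C$ depend only on the problem, and $o(1)$ refers to $k\to\infty$, uniformly in admissible $B$ and in $D$. Since $k\ell\ln(C\Lambda)=O(k^58^k)$ and $\ln B\ge e^{k^2/2}$, we have

$$(3.4)\qquad (C\Lambda)^{k\ell}=B^{o(1)},\qquad 2^k\le\ln B\le e^{k^2}.$$

*a) Preliminary steps.* Expansion gives

$$|v-\gamma s|^4\le|v|^4-4\gamma|v|^2v^{\mathrm T}s+8\gamma^2|v|^2|s|^2+3\gamma^4|s|^4.$$

We use (1.2), (1.4) and $C\gamma^2|v|^2\le\mu\gamma|v|^4+C'\gamma^3$. For small $\gamma$ they yield

$$E|v[n]|^4\le(1-\mu\gamma)\,E|v[n-1]|^4+C\gamma^3.$$

Here $\gamma=(\ln B)^2/B$. So for large $k$ the bound $D$ is preserved, and the deviation $v_0$ after the $B$ steps satisfies

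$$(3.5)\qquad \|v_0\|_4\le CDB^{-1/2}\ln B .$$

*b) Stability.* Consider a kick, with its steps renumbered $1,\dots,B$ and with $u[0]=0$ if it opens a stage. Put

$$y=\|v[0]\|_4+\|u[0]\|_4+B^{-1/2},\qquad X=\max_{0\le n\le B}\|v[n]\|_4.$$

By (1.4), $X$ is finite. Burkholder's inequality [15] gives $\|\sum\zeta_n\|_4\le C(\sum\|\zeta_n\|_4^2)^{1/2}$ for martingale differences $\zeta_n$. Applied to $s[n]-g(w[n-1])$, it shows that for every nonrandom set $F\subset\{1,\dots,B\}$

$$\Big\|\frac1B\sum_{n\in F}s[n]\Big\|_4\le C(X+B^{-1/2}).$$

In particular $\|u[n]\|_4\le C(X+y)$. Because the signs alternate,

$$v[n]-v[0]=\frac\Lambda B\Big(\frac bB\sum_{j\le n,\ j\text{ even}}s[j]+\mathbf 1_{\{n\text{ odd}\}}\,u[n]\Big).$$

Hence $X\le y+C(\Lambda/B)(X+y)$. As $\Lambda/B\to0$, this gives $X\le2y$ for large $k$, and

$$(3.6)\qquad \|v[n]-v[0]\|_4\le C\Lambda y/B,\qquad \|u[n]\|_4\le Cy .$$

During a move, $u$ is constant and $v$ changes by at most $\Lambda|u|$. Thus $\|v\|_4+\|u\|_4+B^{-1/2}$ grows by a factor of at most $C\Lambda$ within each instruction. By (3.4) and (3.5), its maximum $Y$ over all stages satisfies

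$$Y\le DB^{-1/2+o(1)}.$$

This proves the first assertion.

*c) Linearization.* We write

$$s[n]=Hv[n-1]+\xi[n]+\big\{g(w[n-1])-Hv[n-1]\big\}+\big\{s[n]-\xi[n]-g(w[n-1])\big\}.$$

The first bracket has $\|\cdot\|_2\le LY^{1+\alpha}$. The second is a martingale difference with $\|\cdot\|_2\le LY$. Together with (3.6), this shows that the $B$ steps of a kick execute $\mathsf K(b)$, with $z$ the mean of their $\xi[n]$, up to an error whose norm $\|\cdot\|_2$ is at most

$$C\big(\Lambda Y/B+YB^{-1/2}+Y^{1+\alpha}\big)\le D^2B^{-(1+\alpha)/2+o(1)}.$$

The error of a move is at most $\Lambda Y/B$ and obeys the same bound.

Let the *exact process* start from $v_0$ and execute the instructions without these errors. There are $k\ell$ instructions, each with Lipschitz constant at most $C\Lambda$. By (3.4), the two processes differ by at most $D^2B^{-(1+\alpha)/2+o(1)}$ at the end of every instruction. By (3.6), the same is true of $v$ throughout the collecting parts, where the exact $v$ is constant. Since $|\mathcal I|\le B^{1+o(1)}$, it suffices to prove (3.3) for the exact deviation $v_i$ after stage $i$.

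*d) The exact process.* For the parameters (2.5) we have $I-Hp_j(H)=(I-H/k)^{2^j}$. For large $k$,

$$|I-H/k|^2\le1-2\mu/k+L^2/k^2\le1-\mu/k.$$

Consequently $|p_j(H)|\le2/\mu$ and

$$|p_k(H)-H^{-1}|\le\mu^{-1}\exp(-\mu2^{k-1}/k)\le C/A.$$

The collecting part of stage $i$ produces $u=-(Hv_{i-1}+z_i)$, where $z_i$ is the mean of its $mB$ vectors $\xi[n]$. The remaining kicks of the stage number less than $2^k$, so their largest disturbance has $\|Z\|_2\le C2^kB^{-1/2}$. Lemma 1 with $G=\max(2,L,2/\mu)$ gives

$$(3.7)\qquad v_i=\Big(1-\frac1i\Big)v_{i-1}-\frac1iH^{-1}z_i+e_i,\qquad \|e_i\|_2\le\frac CA\big(\|v_{i-1}\|_2+2^kB^{-1/2}\big).$$

Thus $\|v_i\|_2\le(1+C/A)\|v_{i-1}\|_2+CB^{-1/2}$. By (3.4) and (3.5), both $\|v_i\|_2$ and $A\|e_i\|_2$ are at most $CDB^{-1/2}\ln B$ for $i\le k$.

Multiplying (3.7) by $i$ and summing, we find $v_i+H^{-1}\bar\xi_{\mathcal I}=i^{-1}\sum_{j\le i}je_j$. Therefore

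$$|\mathcal I|^{1/2}\,\|v_i+H^{-1}\bar\xi_{\mathcal I}\|_2\le CD\,k\,(km)^{1/2}e^{k^2}2^{-k^3}=D\cdot o(1),$$

q.e.d.

We can now prove the main result.

**Theorem 2.** Let (1.2) to (1.4) hold, in any dimension and with any starting point.

(a) For Algorithm I, $N\,E|v[N]+H^{-1}\bar\xi_N|^2\to0$. In particular,

$$(3.8)\qquad N\,E\,v[N]v[N]^{\mathrm T}\to\Sigma .$$

(b) For Algorithm II, $\sqrt n\,v[n]$ converges in distribution, along the whole sequence $n\to\infty$, to the normal law with mean zero and covariance $\Sigma$. The conditional expectation of $n\,v[n]v[n]^{\mathrm T}$, given the marks and delays, tends to $\Sigma$ in probability.

Proof. For $\mathcal I\subset\{1,\dots,n\}$ we have $E|H^{-1}(\bar\xi_{\mathcal I}-\bar\xi_n)|^2=(1/|\mathcal I|-1/n)\operatorname{tr}\Sigma$. So (3.3) implies

$$(3.9)\qquad \sqrt n\,\|v[n]+H^{-1}\bar\xi_n\|_2\le D^2\eta_k\Big(\frac n{|\mathcal I|}\Big)^{1/2}+\Big(\frac n{|\mathcal I|}-1\Big)^{1/2}(\operatorname{tr}\Sigma)^{1/2}.$$

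In Algorithm I, $v[N]$ is the deviation after stage $k$. We may take $D=\max(1,|v[0]|)$, and $|\mathcal I|/N=kmB/N\to1$. This proves (a).

For (b) we condition on the marks and delays. All runs with $k<k_0$ end before some nonrandom time. Up to that time only finitely many coefficient sequences are possible, and they have a common bound $D\ge1$ for $\|v[n]\|_4$. By Lemma 2 the other runs preserve this bound, whether they are completed or abandoned. It therefore holds for all $n$ and all realizations of the marks and delays.

Let $T$ be the last marked time before $n$. For fixed $\varepsilon>0$, the interval $[\varepsilon n,n)$ contains a bounded number of powers of two, each marked with probability tending to zero. The interval $[4n/k(n),n)$ contains at least $\log_2k(n)-3$ powers of two. For large $n$, each of these is marked with probability at least $(\ln k(n))^{-1/2}$ and has a parameter $k\ge k(n)/2$. Hence $T$ exists with probability tending to one, and

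$$T/n\to0,\quad k(T)\to\infty\quad\text{in probability},\qquad P\{4T\le n\le k(T)\,T/2\}\to1 .$$

The stages of the run belonging to $T$ have length $\ell B\in[T/2,T]$. The delay and the preliminary part are each at most $T$ long. On the last event, $n$ therefore lies in a stage $i+1$ with $1\le i<k$ and $i\ell B\ge n-4T$.

Given the marks, the delay makes the position of $n$ within its stage uniform. So $n$ lies in the collecting part with probability $m/\ell\ge1-1/k$, and in that case $|\mathcal I|\ge(1-1/k)(n-4T)$. It follows from (3.9) that the conditional mean square of $\sqrt n\,(v[n]+H^{-1}\bar\xi_n)$ tends to zero in probability. This gives the second assertion of (b). By the conditional Markov inequality the vector itself tends to zero in probability. The central limit theorem for $\bar\xi_n$ completes the proof.

## 4. COMPARISON WITH THE BEST ONE-STEP ALGORITHMS

Theorem 2 does not yet show that simpler algorithms fail to be efficient. We examine two classes:

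1) algorithms with nonrandom coefficients, on an arbitrary nondegenerate quadratic problem;

2) one-step algorithms whose scalar step widths may depend on the past and on $w^*$.

In both classes the coefficients may be tuned to the problem.

**Theorem 3.** Let $s[n]=Hv[n-1]+\xi[n]$, where $H$ and $S$ are symmetric positive definite and $H$ is not a multiple of $I$. Let all coordinates of $v[0]$ in some orthonormal eigenbasis of $H$ be nonzero. Consider (1.1) with nonrandom real coefficients.

(a) If the coefficients may depend on $N$, then $\liminf N\,E|v[N]|^2\ge\operatorname{tr}\Sigma$. The inequality is strict if $|r[n]|\le\varrho$ for a fixed $\varrho<1$, in particular for one-step algorithms.

(b) If the coefficients form a single infinite sequence, then $\limsup n\,E|v[n]|^2>\operatorname{tr}\Sigma$.

Proof. Consider an eigencoordinate with eigenvalue $\lambda$ and noise variance $\sigma^2$. Put $q_N=1$, $\pi_{N+1}=0$ and, for $n=N,\dots,1$,

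$$(4.1)\qquad \pi_n=q_n+r[n+1]\,\pi_{n+1},\qquad \omega_n=\lambda\gamma[n]\,\pi_n,\qquad q_{n-1}=q_n-\omega_n .$$

By (1.1), the expression $q_nv[n]+r[n+1]\pi_{n+1}(v[n]-v[n-1])$ changes by $-\omega_n\xi[n]/\lambda$ at step $n$. Hence

$$(4.2)\qquad v[N]=q_0v[0]-\frac1\lambda\sum_{n=1}^N\omega_n\xi[n],\qquad \sum_{n=1}^N\omega_n=1-q_0,$$

and therefore

$$N\,E\,v[N]^2=Nq_0^2v[0]^2+\frac{\sigma^2}{\lambda^2}\Big(1-2q_0+\frac1N\sum_{n=1}^N(N\omega_n-1)^2\Big).$$

Along any sequence on which this is bounded we have $q_0\to0$. So its lower limit is at least $\sigma^2/\lambda^2$, and these numbers add up to $\operatorname{tr}\Sigma$.

Suppose that one of the strict inequalities fails. Then, along a subsequence in (a) and along all $N$ in (b), every coordinate satisfies

$$(4.3)\qquad q_0\to0,\qquad \frac1N\sum_n(N\omega_n-1)^2\to0,\qquad\text{and hence}\qquad\sum_n|\omega_n-1/N|\to0 .$$

We take two coordinates with eigenvalues $\lambda\ne\lambda'$ and distinguish them by a prime.

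In case (a), (4.3) gives $q_n-n/N\to0$ and $q'_n-n/N\to0$ uniformly in $n$. By (4.1),

$$\max_n|\pi_n-\pi'_n|\le(1-\varrho)^{-1}\max_n|q_n-q'_n|\to0.$$

By (4.3) we can choose $n\in[N/2,N)$ so that $N\omega_j\to1$ and $N\omega'_j\to1$ for both $j=n$ and $j=n+1$. Since $|\pi_n|+|\pi_{n+1}|\ge|q_n|$, one of these $j$ has $|\pi_j|\ge1/5$ for large $N$. For this $j$,

$$\omega'_j/\omega_j=\lambda'\pi'_j/(\lambda\pi_j)\to\lambda'/\lambda\ne1,$$

a contradiction.

In case (b), let $N$ be even. Let $f[n]$ and $f'[n]$ solve the two scalar recursions with zero initial values and with $\xi[n]$ replaced by the input $-\mathbf 1_{\{n>N/2\}}$. Both vanish for $n\le N/2$. Applying (4.2) and (4.3) with $n$ in place of $N$, we get, uniformly for $N/2\le n\le N$,

$$\lambda f[n]=1-\frac N{2n}+o(1),\qquad \lambda'f'[n]=1-\frac N{2n}+o(1).$$

But $f'$ also solves the recursion for $\lambda$ with the input increased by $(\lambda'-\lambda)f'[n-1]$. So (4.2) gives

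$$f[N]-f'[N]=\frac{\lambda'-\lambda}{\lambda}\sum_{n=1}^N\omega_nf'[n-1].$$

We pass to the limit and divide by $(\lambda'-\lambda)/(\lambda\lambda')$. The result is

$$\frac12=\int_{1/2}^1\Big(1-\frac1{2t}\Big)dt=\frac{1-\ln2}2,$$

which is false, q.e.d.

The locally optimal step width used in [5] is a function of $v[n-1]$, so Theorem 3 does not cover it. For such step widths we need a bound on the progress of a single step.

**Lemma 3.** Let $\zeta$ be normal in $\mathbb R^{12}$ with mean zero and covariance $I/6$. Let $\varphi(y)=(1+y/\tau)^{-2}$ with $\tau>0$. For every $v\in\mathbb R^{12}$ and real $h\ne0$,

$$(4.4)\qquad E\,\varphi\big(|(1-h)v+h\zeta|^2\big)-\varphi(|v|^2)\le4\min\big(|h|,\ \tau^2/|h|\big).$$

Proof. In $\mathbb R^{12}$ the function $F(t,u)=(\tau+t+|u|^2)^{-2}$ satisfies

$$\tfrac1{12}\Delta_uF\le-2(\tau+t+|u|^2)^{-3}=\partial_tF.$$

Let $W_t$ be a Brownian motion with covariance $tI/6$. By Itô's formula, $F(h^2-t,(1-h)v+W_t)$ is a bounded supermartingale on $[0,h^2]$. So the expectation in (4.4) is at most $\varphi(y')$, where $y=|v|^2$ and $y'=(1-h)^2y+h^2$.

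Only the case $y'<y$ needs attention. Then $0<h<2$ and $y>h/(2-h)$, which implies $y'\ge h/(2-h)>h/2$.

From $\tau+y'\ge(1-h)^2(\tau+y)$ we get $\varphi(y)\ge(1-h)^4\varphi(y')\ge(1-4h)\varphi(y')$. Hence $\varphi(y')-\varphi(y)\le4h$.

On the other hand, the Cauchy inequality gives $1=((1-h)+h)^2\le y'(1/y+1)$, that is, $1/y'-1/y\le1$. The function $t\mapsto\varphi(1/t)$ has derivative at most $2\tau^2t$, which is at most $4\tau^2/h$ for $t\le1/y'$. Hence also $\varphi(y')-\varphi(y)\le4\tau^2/h$, q.e.d.

**Theorem 4.** Let $d=12\nu$, and let $H$ have the diagonal blocks $2^iI_{12}$, $i=0,\dots,\nu-1$, so that $\kappa=2^{\nu-1}$. Let $Q(x,w)=\frac12(w-x)^{\mathrm T}H(w-x)$ and $s=\nabla_wQ$, where $x$ is normal with mean $w^*$ and covariance $I/6$. Let every block of $v[0]$ have length at least one.

Consider any one-step algorithm whose real step width $\gamma[n]$ is a function of $x[1],\dots,x[n-1]$, $H$, $w^*$ and $N$. Then, for all $N\ge\nu$,

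$$(4.5)\qquad N\,E|v[N]|^2\ge\nu^2/49 .$$

For Algorithm I on the same problem, $N\,E|v[N]|^2\to2\nu$. Its asymptotic advantage is thus at least $\nu/98>(\log_2\kappa)/98$.

Proof. Here $\Sigma=I/6$, so the limit for Algorithm I follows from (3.8).

For the one-step algorithm let $\Phi[n]=\sum_i\varphi(|v^{(i)}[n]|^2)$, where $v^{(i)}$ is the $i$-th block. Given the past, this block makes the step of Lemma 3 with $h=2^i\gamma[n]$. If $\gamma[n]=0$, nothing changes.

For every $a>0$ we have $\sum_{i\in\mathbb Z}\min(2^ia,\,2^{-i}/a)\le3$. Indeed, we may assume $1/2<a\le1$, and then the sum equals $2a+1/a$. Taking $a=|\gamma[n]|/\tau$, we see that $E\,\Phi$ grows by at most $12\tau$ per step. Also $\Phi[0]\le\nu\tau^2$.

Now take $\tau=\nu/(48N)\le1/48$. We may assume that $E|v[N]|^2$ is finite. Since $\varphi$ is convex,

$$\varphi\big(E|v[N]|^2/\nu\big)\le E\,\Phi[N]/\nu\le\tau^2+\tfrac14\le\big(1+\tfrac{48}{49}\big)^{-2}.$$

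Hence $E|v[N]|^2\ge\frac{48}{49}\nu\tau$, which is (4.5), q.e.d.

The bound (4.5) applies to the locally optimal step widths of [5], and equally to step widths optimized over all $N$ steps by dynamic programming. It does not cover matrix step widths or step widths that depend on the current observation. Against nonrandom scalar step widths, Algorithm I is asymptotically strictly better on every problem of Theorem 3 whose noise has a finite fourth moment.

These results determine what the two-step form can attain, and we make no claim about practical performance. The parameters (2.5) were chosen to keep the proof short, and Theorem 2 takes effect only for extremely large numbers of steps. Theorem 1 holds for every $N$, but it needs a quadratic problem with additive noise, uses very large values of $|r[n]|$ and assumes exact arithmetic.
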